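\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\game}{{\sf G}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\V}{\mathtt{V}}
\newcommand{\low}{\underline{w}}

\title{A Convergent Iteration for Subgame-Perfect Equilibria of
Non-Stopping Concurrent Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subgame-Perfect Equilibria of Non-Stopping Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Concurrent stochastic games (CSGs) model agents that act simultaneously,
under uncertainty, in pursuit of different goals. The value iteration of
Kwiatkowska, Norman, Parker and Santos for multi-coalitional equilibria
requires a stopping assumption, and it optimises social welfare one step at a
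time. We give an iteration on sets of values that needs no stopping assumption
when the coalitions maximise reachability or until probabilities. For every
finite game with rational data, one of two things happens. Either the iteration
halts, proving that subgame-perfect $\varepsilon$-Nash equilibria fail to exist
for some $\varepsilon>0$, or its values decrease to the best welfare that such
equilibria attain as $\varepsilon\to0$. In the second case, for each
$\varepsilon>0$, all but finitely many of the synthesised profiles are
$\varepsilon$-equilibria after \emph{every history} and have welfare within
$\varepsilon$ of that optimum. The profiles are computable and use no shared
randomness. They use unbounded memory, which we show can be necessary. For
stopping games we also obtain a termination test and finite memory. For other
games we prove convergence without a rate.
\end{abstract}

\section{Introduction}

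Many systems consist of components that choose their actions at the same time,
face random events and have separate aims. Users sharing a channel and robots
sharing a workspace are typical. Concurrent stochastic games (CSGs) describe
such systems, and Nash equilibria (NE) describe behaviour that no component
wishes to abandon. A designer usually wants more: the equilibrium should
survive unexpected moves (subgame perfection) and should be good for the system
as a whole (social welfare).

Kwiatkowska, Norman, Parker and Santos~\cite{KNPS20} extend the logic rPATL so
that it can ask for such equilibria among any number of coalitions. They
evaluate these queries by value iteration. Their main theorem states that, for
probabilistic or expected reachability objectives and any $\varepsilon>0$, the
profile synthesised after sufficiently many iterations is a subgame-perfect
social welfare optimal $\varepsilon$-NE.

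That theorem has three limitations. First, it assumes that the game is
\emph{stopping}: under all profiles, every objective is decided with
probability~1. This excludes any model in which the agents can wait forever.
Second, the equilibrium condition is imposed at each starting state, rather
than after each history. Third, welfare is optimised separately in each
one-step game, and such local choices can be far from the global
optimum~\cite{YSD22}.

In this paper, we address all three with a different iteration. Consider any
number of coalitions, each maximising an until probability in a finite CSG with
rational data, and fix a rational tolerance $\eta\geq0$. Our main result
(Theorem~\ref{main-thm}) is as follows.
\begin{itemize}
\item The iteration produces an empty set if and only if, for some
$\eta'>\eta$, the game has no subgame-perfect $\eta'$-NE.
\item Otherwise it converges to the set of all limits of values of
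subgame-perfect $\eta'$-NE as $\eta'\downarrow\eta$. For each $\varepsilon>0$
and all large $n$, the $n$th synthesised profile is an
$(\eta{+}\varepsilon)$-NE after every history. Its welfare from every state is
within $\varepsilon$ of the maximum over that set.
\end{itemize}
The result also covers expected reachability rewards whose targets are reached
almost surely under all profiles. In stopping games the second alternative
always holds, already for $\eta=0$, so the setting of~\cite{KNPS20} is a special
case. We do not prove that equilibria exist in non-stopping games, and for
those games we give no bound on how large $n$ must be.

Removing the stopping assumption raises two difficulties. The first is that a
one-step iteration cannot tell a payoff that is eventually delivered from one
that is postponed forever. Each of our iterations therefore looks for a whole
\emph{plan}, of unrestricted length, and we reduce this search to finitely many
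polynomial constraints. The second is that a deviating coalition can force
infinitely many changes of plan, and may profit from a rounding error at each
one. We choose the new plans so that these profits form a telescoping sum.

\startpara{Related work}
Deciding whether an exact NE meets given payoff constraints is
undecidable~\cite{UW11}. The closest algorithmic result is due to Brice,
Henzinger and Thejaswini~\cite{BHT26}, who solve an approximate version for NE
of concurrent \emph{stopping} games in exponential time. Like them, we record
payoffs together with best-response values and cover these vectors by cubes.
Other algorithms treat stationary strategies in turn-based games~\cite{ABCT25}
or finite horizons~\cite{YSD22}. A recent preprint~\cite{Bla26} addresses the
existence of approximate equilibria from an initial state; we do not use it.

Set-valued iteration for discounted games is studied in~\cite{APS90,MI09}.
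Eliminating whole plays, rather than single moves, is the approach
of~\cite{FP17,BRB21} for turn-based games without chance. Punishing a deviator
with its worst equilibrium is due to Abreu~\cite{Abr88}. That a deviator can be
identified statistically was shown by Alon et al.~\cite{AGH22} and applied to
stochastic games in~\cite{FS23}. Our search for plans combines moments of
occupation measures~\cite{LHPT08} with Krylov's technique of perturbing a
control problem and smoothing its value~\cite{Kry00}. We know of no earlier
convergent procedure for optimal subgame-perfect equilibria of non-stopping
CSGs with unrestricted strategies.

\section{Preliminaries}

We write $\|\cdot\|$ for the maximum norm, and ``within'' refers to this norm.

\begin{definition}[Concurrent stochastic game]
A CSG $\game$ has players $M=\{1,\dots,m\}$, a finite set of states $S$ and, in
each state $s$, a finite non-empty action set $A_i(s)$ for each $i\in M$. For
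each $a\in\prod_i A_i(s)$ it has a distribution $\delta(s,a)$ over $S$ and
rewards $r_i(s,a)$. All probabilities and rewards are rational.
\end{definition}
An \emph{outcome} at $s$ is a pair $b=(a,t)$ with $\delta(s,a)(t)>0$, and we put
$r_i(s,b)=r_i(s,a)$. A tuple $x=(x_1,\dots,x_m)$ of distributions over the sets
$A_i(s)$ gives $b$ the probability $p_x(b)=\delta(s,a)(t)\prod_i x_i(a_i)$. We
write $x[a_i]$ for $x$ with $x_i$ replaced by the pure action $a_i$.

A \emph{path} $h$ is a state followed by finitely many successive outcomes, and
$\last(h)$ is its final state. A \emph{profile} $\sigma$ assigns a tuple
$\sigma(h)$ of distributions to every path. Thus the players observe past
actions and randomise independently. A profile has \emph{finite memory} if
$\sigma(h)$ is determined by a finite deterministic automaton reading $h$.

We call $\game$ \emph{positive} if all rewards are non-negative and each
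player's expected total reward is at most $1$, from every state and under every
profile. In a positive CSG, let $v_i^\sigma(h)$ be the expected total reward
that $i$ collects after $h$ under $\sigma$. Let $w_i^\sigma(h)$ be the supremum
of this quantity over all changes to the strategy of $i$. Both are defined even
if $h$ has probability~$0$. With $d=2m$, we set
\[
z^\sigma(h)=(v^\sigma(h),w^\sigma(h))\in[0,1]^d .
\]

\begin{definition}[Subgame-perfect $\eta$-NE]
For $\eta\geq0$, a profile $\sigma$ is a \emph{subgame-perfect $\eta$-NE}, or
\emph{$\eta$-SPE}, if $w_i^\sigma(h)\leq v_i^\sigma(h)+\eta$ for all $i\in M$
and all paths $h$.
\end{definition}
The definition in~\cite{KNPS20} imposes this inequality on paths of length $0$.

\begin{definition}[Limit values and optimal welfare]
For $\eta\geq0$ and $s\in S$, let
\[
\cE_\eta(s)=\bigcap_{\eta'>\eta}
\overline{\{v^\sigma(s)\mid\sigma\text{ is an $\eta'$-SPE}\}},
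\qquad
W_\eta(s)=\max_{v\in\cE_\eta(s)}\sum_{i\in M}v_i .
\]
\end{definition}
By compactness, $\cE_\eta(s)$ is non-empty exactly when $\eta'$-SPE exist for
all $\eta'>\eta$. In that case $W_\eta(s)$ is the limit, as
$\eta'\downarrow\eta$, of the supremum of the welfare of $\eta'$-SPE from $s$.
In particular, it is at least the welfare of every $\eta$-SPE.

We call $\game$ \emph{stopping} if some set of states, which cannot be left and
carries no reward, is reached with probability $1$ from all states under all
profiles. The maximal expected time to reach this set is then finite, and is
computed by a linear programme. A stopping game has a $0$-SPE. Indeed, the
expected reward after step $n$ tends to $0$ uniformly over profiles, so any
pointwise limit of backward induction profiles for growing horizons is a
$0$-SPE, as in~\cite{FL83}.

\section{Nash Formulae as Total Rewards}

A Nash formula of~\cite{KNPS20} partitions the players into $m$ coalitions,
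which become the players of a coalition game. We consider its two
infinite-horizon forms.
\begin{itemize}
\item[(P)] Coalition $i$ maximises the probability of
$\phi^i_1\,\mathtt{U}\,\phi^i_2$. We make no assumption on the game.
\item[(R)] Coalition $i$ maximises the expected reward, of either sign,
accumulated before reaching $\phi^i$. We assume that each target is reached
with probability~$1$ from all states under all profiles.
\end{itemize}
In~\cite{KNPS20} a path that misses its target has reward $\infty$, so the
assumption in (R) says exactly that all values are finite. Minimising rewards
is the case of (R) with negated rewards. Both forms reduce to positive CSGs.

For (P), record in the state which of the until formulae have already been
satisfied or violated. Let $r_i(s,a)$ be the probability that the formula of
$i$ is satisfied for the first time in the next state. The expected future
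reward of $i$ is then the probability of its formula if this is still
undecided, and $0$ otherwise.

For (R), record which targets have been visited, and set the rewards of $i$ to
$0$ from its target onwards. Let $T(s)$ be the maximal expected time until all
targets have been visited, and let $c>0$ be a rational bound on the absolute
values of the rewards. Add
\[
c\cdot\big(T(s)-\textstyle\sum_t\delta(s,a)(t)\,T(t)\big)
\]
to each $r_i(s,a)$. The bracket is at least $1$ while some target is unvisited,
and $0$ afterwards, so the rewards become non-negative. Every expected total
reward from $s$ grows by $cT(s)$, whatever the profile. Finally, divide all
rewards by a common upper bound on these totals.

In both cases we keep only the extended states that arise along some path.
Values change by a common positive factor and by constants that do not depend
on the profile. Hence equilibria and optimal profiles correspond, with
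tolerances scaled by that factor. Under Assumption~1 of~\cite{KNPS20}, the
resulting positive CSG is stopping.

\section{Model Checking CSGs without the Stopping Assumption}

We fix a positive CSG $\game$ and a rational $\eta\geq0$. We first introduce
plans, then the iteration, and then the profiles that it synthesises. Proofs
are in Appendix~\ref{app}.

\startpara{Moves and Plans}
A \emph{label} is a vector $y=(v,w)\in\Rset^d$. It promises player $i$ the
payoff $v_i$, and at most $w_i$ if $i$ deviates.

\begin{definition}[Move]
A \emph{move} at $s$ consists of a label $y=(v,w)$, a tuple of distributions
$x$ and a label $y^b=(v^b,w^b)$ for every outcome $b$ at $s$, such that for all
$i\in M$ and $a_i\in A_i(s)$:
\begin{align}
v_i&=\textstyle\sum_b p_x(b)\,\big(r_i(s,b)+v_i^b\big),\label{v-eqn}\\
w_i&\geq\textstyle\sum_b p_{x[a_i]}(b)\,\big(r_i(s,b)+w_i^b\big).\label{w-eqn}
\end{align}
\end{definition}
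For every profile $\sigma$ and path $h$, the data $z^\sigma(h)$, $\sigma(h)$
and $(z^\sigma(hb))_b$ form a move. Adding one vector to all the labels of a
move gives another move, called a \emph{translate}.

A \emph{region} is a family $Z=(Z_s)_{s\in S}$ of finite unions of closed
rational boxes in $[0,1]^d$. A move at $s$ is \emph{in $Z$} if $y\in Z_s$ and
$y^{(a,t)}\in Z_t$ for all outcomes $(a,t)$.

A pair $(s,y)$ with $y=(\mathbf{0},w)$ is \emph{quiet} for $Z$ if there is a
set of states $I\ni s$ with the following property. At each $t\in I$ there is a
move in $Z$ with label $y$, all of whose outcomes of positive probability lead
to $I$ and have label $y$. Quiet pairs describe play that continues forever
with nothing left to deliver.

\begin{definition}[Plan]
Let $0<\xi\leq1$. A \emph{$\xi$-plan in $Z$ from $s$} is a labelled tree of
paths from $s$, built as follows.
\begin{itemize}
\item It has a finite \emph{trunk}. The label of each trunk node $h$ is within
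$\xi$ of $Z_{\last(h)}$. Each inner node has one child for every outcome, and
carries a tuple $x$ that forms a move with its label and those of its children.
\item Each end node $h$ of the trunk is either a \emph{leaf} or \emph{settled}.
If it is settled, its label is $y+u$, where $(\last(h),y)$ is quiet and
$\|u\|\leq\xi$. The tree continues below $h$ with the moves that witness
quietness, translated by $u$. Their outcomes of probability $0$ are leaves.
\item When all players follow the plan, a leaf is reached with probability at
most $\xi$.
\end{itemize}
\end{definition}
A plan has a finite description and all its labels are within $\xi$ of $Z$.
Along each of its infinite branches, eventually $\|v\|\leq\xi$. No bound is
placed on the depth of the trunk, so the next statement needs proof.

\begin{proposition}\label{test-prop}
There is a terminating procedure $\mathrm{Test}(Z,s,C,\xi)$ that takes a region
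$Z$, a state $s$, a closed rational box $C$ and a rational $\xi\in(0,1]$. It
either fails or returns a $\xi$-plan in $Z$ from $s$, with real algebraic
entries, whose root label is within $\xi$ of $C$. It does not fail if some
profile $\sigma$ has $z^\sigma(s)\in C$ and $z^\sigma(h)\in Z_{\last(h)}$ for
all paths $h$ from $s$.
\end{proposition}

\startpara{Computing Values of Nash Formulae}
A \emph{cube of level $k$} is a closed dyadic cube of side $2^{-k}$ in
$[0,1]^d$. Let
\[
H=\{(v,w)\mid w_i\leq v_i+\eta\text{ for all }i\in M\}.
\]
We compute sets $\cZ^k_s$ of cubes of level $k$, with unions $Z^k_s$, starting
from $\cZ^0_s=\{[0,1]^d\}$. A cube $C$ of level $k{+}1$ belongs to
$\cZ^{k+1}_s$ if and only if:
\begin{enumerate}
\item $C$ is contained in a cube of $\cZ^k_s$ and meets $H$; and
\item $\mathrm{Test}(Z^k,s,C,2^{-k})$ returns a plan, which we denote by
$\Pi^k(s,C)$.
\end{enumerate}
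The iteration halts if some $\cZ^k_s$ is empty. Otherwise, the $k$th value of
$s$ is
\[
\V(s,k)=\max\{v_1+\cdots+v_m\mid(v,w)\in Z^k_s\}.
\]

\startpara{Strategy Synthesis}
When a plan ends at a leaf, the players must agree on whom to punish. We use a
computable version of~\cite[Theorem~2.5]{AGH22} that allows random transitions.

\begin{lemma}\label{blame-lem}
Given a $\xi$-plan with real algebraic entries, one can compute for each leaf a
\emph{blamed} player such that the following holds. If only player $i$
deviates, the probability of reaching a leaf that blames another player is at
most $m\sqrt\xi$.
\end{lemma}
Assume that no $\cZ^k_s$ is empty. For a cube $B$ of level $\ell\leq k$, let
$\low^k_i(t,B)$ be the minimum of $w_i$ over the cubes of $\cZ^k_t$ contained
in $B$. If there are no such cubes, let it be $3$. This number is bounded and
non-decreasing in $k$, and hence so is
\[
\Phi^k_\ell=\sum_{i\in M}\ \sum_{t\in S}\ \sum_{B\text{ of level }\ell}
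\low^k_i(t,B).
\]
Fix $n\geq1$. For $k\geq n$, let $\ell_k$ be the largest $\ell\in\{0,\dots,n\}$
such that
\begin{equation}\label{stable-eqn}
\Phi^{k+2}_\ell-\Phi^n_\ell\leq2^{-\ell},
\end{equation}
and let $\ell_k=0$ if there is none. Thus $\ell_k$ is the finest level at which
the iteration has hardly moved since step $n$.

\begin{definition}[Synthesised profile]
For each state $s$, choose a \emph{starting cube} $C_s\in\cZ^{n+1}_s$ on which
$\V(s,n{+}1)$ is attained. From $s$, the profile $\sigma^n$ runs in stages
$k=n,n{+}1,\dots$, and stage $n$ follows $\Pi^n(s,C_s)$. Suppose that stage $k$
reaches a leaf with state $t$ and label $y$, which blames player $i$. Then:
\begin{enumerate}
\item take a cube of $\cZ^k_t$ within $2^{-k}$ of $y$, and let $B$ be the cube
of level $\ell_k$ that contains it;
\item take a cube $C\in\cZ^{k+2}_t$ inside $B$ on which $\low^{k+2}_i(t,B)$ is
attained;
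\item in stage $k{+}1$, follow $\Pi^{k+1}(t,C)$.
\end{enumerate}
Ties are broken in a fixed order.
\end{definition}
The cube $C$ exists. This is clear if $\ell_k=0$. Otherwise
$\low^k_i(t,B)\leq1$, and (\ref{stable-eqn}) gives $\low^{k+2}_i(t,B)<3$.
The root of a plan with $\xi<1$ is not a leaf, so each stage lasts at least one
step. A finite path therefore involves only finitely many iterations, and
$\sigma^n(h)$ is computable from $n$ and $h$.

\startpara{Correctness and Complexity}
We can now state the main result.

\begin{theorem}\label{main-thm}
Let $\game$ be a positive CSG and let $\eta\geq0$ be rational. Some set
$\cZ^n_s$ is empty if and only if, for some $\eta'>\eta$, the game has no
$\eta'$-SPE. If no set is empty, then:
\begin{enumerate}
\item for every state $s$, we have
$\cE_\eta(s)=\{v\mid\exists w.\ (v,w)\in\bigcap_nZ^n_s\}$, and the sequence
$\V(s,n)$ is non-increasing with limit $W_\eta(s)$;
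\item for every $\varepsilon>0$ there is $N$ such that, for all $n\geq N$, the
profile $\sigma^n$ is an $(\eta{+}\varepsilon)$-SPE and
$|\sum_iv_i^{\sigma^n}(s)-W_\eta(s)|\leq\varepsilon$ for all $s\in S$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{comp-cor}
If a positive CSG has an $\eta$-SPE $\sigma$, then for every $\varepsilon>0$ it
has a computable $(\eta{+}\varepsilon)$-SPE whose values from every state are
within $\varepsilon$ of those of $\sigma$. Moreover, it is semi-decidable
whether $\cE_\eta(s)$ contains no vector with welfare at least a given rational
threshold.
\end{corollary}

\begin{corollary}\label{stop-cor}
If a positive CSG is stopping, then no set is empty. Given a rational
$\varepsilon>0$, one can then compute a finite-memory
$(\eta{+}\varepsilon)$-SPE with welfare at least $W_\eta(s)-\varepsilon$ from
every state $s$.
\end{corollary}
Whether $\mathrm{Test}$ fails is decided by one sentence over the reals. The
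sentence describes $|S|\,(2m/\xi)^{O(m)}$ moves, however small the transition
probabilities are and however long the plan has to be. Outside stopping games,
we do not know whether the number $N$ in Theorem~\ref{main-thm} is computable.

\section{Case Study: Memory and Welfare}

The profiles $\sigma^n$ count their stages, so they use unbounded memory. We
show that this cannot be avoided, using a game in the spirit of the Big
Match~\cite{BF68}.

There are two players and one non-absorbing state $s$. Player~1 chooses
\emph{wait} or \emph{quit}, and player~2 chooses \emph{left} or \emph{right}.
Waiting returns to $s$ with no reward. Quitting ends the game, with rewards
$(\frac12,\frac14)$ against \emph{left} and $(1,0)$ against \emph{right}. These
rewards can be read as probabilities of reaching the players' goals.

\begin{proposition}
In this game $W_0(s)=1$. For $\varepsilon<\frac12$, every finite-memory
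$\varepsilon$-SPE has welfare at most $\frac34+\varepsilon$.
\end{proposition}
\begin{proof}
Let player~2 always choose \emph{right}. Let player~1 quit with probability
$\varepsilon2^{-j}$, where $0<\varepsilon\leq1$ and $j$ is the number of past
occurrences of \emph{left}. After every path ending in $s$ the values are
$(1,0)$. Player~1 cannot improve, and player~2 gains at most
$\frac14\sum_{j\geq0}\varepsilon2^{-j}\leq\varepsilon$. No profile has welfare
above $1$, so $W_0(s)=1$.

Now take a finite-memory $\varepsilon$-SPE with $\varepsilon<\frac12$. Player~1
can always obtain $\frac12$, so after every path ending in $s$ the profile
eventually quits with positive probability. Let player~2 choose \emph{left}
whenever the current quitting probability is positive, and follow the profile
otherwise. Quitting remains possible from every reachable memory state at $s$.
As these are finitely many, it happens almost surely, and always against
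\emph{left}. This deviation earns $\frac14$. Hence the profile itself ends in
$(\mathit{quit},\mathit{left})$ with some probability $p\geq1-4\varepsilon$,
and its welfare is at most $1-p/4\leq\frac34+\varepsilon$. \qed
\end{proof}
The value iteration of~\cite{KNPS20}, applied to this non-stopping game,
returns $(\frac12,\frac14)$ at every step. Indeed, whether waiting is worth
$(0,0)$ or $(\frac12,\frac14)$, every NE of the one-step game has these values.
By Theorem~\ref{main-thm}, our values converge to $1$.

\section{Conclusions}

We have given a convergent iteration for subgame-perfect equilibria of CSGs in
which any number of coalitions maximise until probabilities. It needs no
stopping assumption. It detects when the required equilibria do not exist, and
otherwise approaches their optimal welfare. Two questions remain for
non-stopping games: whether there is a termination test for a given precision,
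and whether the method extends to coalitions that minimise probabilities. Our
proof does not cover the latter, since such a coalition can gain by delaying
forever.

\appendix
\section{Correctness of the Iteration}\label{app}

We use the following facts about the ordered field of real
numbers~\cite{Tar51}. Its first-order theory is decidable, and its definable
sets are semi-algebraic, hence Borel. A satisfiable formula with rational
coefficients has a real algebraic solution, which can be computed.

\subsection{Searching for Plans}

Fix $Z$, $s$, $C$ and $\xi$ as in Proposition~\ref{test-prop}, and put
\[
\kappa=1/\lceil5/\xi\rceil,\qquad Q=6d/\kappa^2,\qquad
\lambda=d/\kappa^2,\qquad K=d\lambda Q/\kappa^3 .
\]
Then $5\kappa\leq\xi\leq1$ and $K$ is an even integer. The points of
$\Gamma=\kappa\mathbb{Z}^d\cap[0,1]^d$ are called \emph{anchors}.

A \emph{position} is a triple $o=(t,c,y)\in S\times\Gamma\times\Rset^d$, and we
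write $o+u=(t,c,y{+}u)$. It is \emph{proper} if $y\in Z_t$ and
$\|y-c\|\leq\kappa$. It is \emph{$\alpha$-final} if $\|y-y^*\|\leq\alpha$ for
some quiet pair $(t,y^*)$.

An \emph{anchored move} $e$ is a move in $Z$ together with an anchor $c$ for
$y$ and an anchor $c^b$ for each $y^b$, such that the resulting positions $o_e$
and $o_e^b$ are all proper. For a function $f$ on positions, let
\[
(e{+}u)(f)=\textstyle\sum_bp_x(b)\,f(o^b_e+u),\qquad e(f)=(e{+}0)(f).
\]
The \emph{cost} of $e$ is
\[
q(e)=\Big\|\sum_bp_x(b)(y^b-y)\Big\|_1
+\sum_bp_x(b)\big(\|y^b-y\|_2^2+\mathbf{1}[c^b\neq c]\big).
\]
Although the number of steps of a play is unbounded, we will see that its
expected total cost is bounded. Let $\mathcal F$ be the finite-dimensional
space of functions on positions that, for each $t$ and $c$, are polynomials in
$y$ of degree at most $K$ in each variable.

\begin{definition}[Certificate]
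A \emph{certificate} consists of a proper position $\bar o=(s,c,y)$ with
$y\in C$, finitely many anchored moves $e$ with weights $\mu_e\geq0$, and
finitely many proper positions $o$ with weights $\nu_o\geq0$, such that:
\begin{gather}
f(\bar o)+\textstyle\sum_e\mu_e\big(e(f)-f(o_e)\big)=\sum_o\nu_of(o)
\quad\text{for all }f\in\mathcal F,\label{flow-eqn}\\
\textstyle\sum_e\mu_e\,q(e)\leq Q,\label{cost-eqn}\\
\textstyle\sum_{o\ \kappa\text{-final}}\nu_o\geq1-\kappa.\label{final-eqn}
\end{gather}
\end{definition}

\begin{lemma}\label{complete-lem}
If a profile $\sigma$ has $z^\sigma(s)\in C$ and $z^\sigma(h)\in Z_{\last(h)}$
for all paths $h$ from $s$, then a certificate exists.
\end{lemma}
\begin{proof}
Let $c(s)$ be an anchor nearest to $z^\sigma(s)$. Let $c(hb)=c(h)$ if
$\|z^\sigma(hb)-c(h)\|\leq\kappa$, and otherwise let $c(hb)$ be an anchor
nearest to $z^\sigma(hb)$. Each path from $s$ now determines a proper position
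and an anchored move. For a horizon $n$, take the moves of all paths shorter
than $n$ and the positions of all paths of length $n$. Weight each by the
probability of its path under $\sigma$, and let $\bar o$ be the position of the
path $s$. Then (\ref{flow-eqn}) holds by telescoping.

Let $h_j$ be the random path after $j$ steps and $z_j=z^\sigma(h_j)$. Rewards
are non-negative, so by (\ref{v-eqn}) and (\ref{w-eqn}) each coordinate
$\zeta_j$ of $z_j$ is a supermartingale in $[0,1]$. The first term of the cost
therefore contributes at most $d$ to (\ref{cost-eqn}). For bounded stopping
times $j\leq j'$, optional sampling gives
\begin{equation}\label{qv-eqn}
\Eset(\zeta_{j'}-\zeta_j)^2\leq\Eset(1-\zeta_{j'})^2-\Eset(1-\zeta_j)^2 .
\end{equation}
Summing over consecutive times shows that the second term contributes at most
$d$. A newly chosen anchor is within $\kappa/2$ of $z_j$, so some coordinate
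moves by more than $\kappa/2$ before the next change of anchor. Summing
(\ref{qv-eqn}) over the times of these changes, truncated at $n$, bounds their
expected number by $4d/\kappa^2$. This proves (\ref{cost-eqn}) for every $n$.

For (\ref{final-eqn}), let $I$ be the random set of states visited infinitely
often. The following statements hold almost surely.
\begin{itemize}
\item The sequence $z_j$ converges to some $y^*=(v^*,w^*)$. Also
$v^*=\mathbf0$, since $\Eset\,v_i^\sigma(h_j)$ is the expected reward after
step $j$ and tends to $0$.
\item We have $\Eset(\|z_{j+1}-z_j\|_2^2\mid h_j)\to0$, since these terms have
a finite expected sum by (\ref{qv-eqn}).
\item The probability, given $h_j$, that the next state is $t$ tends to $0$ for
each $t\notin I$, by the conditional Borel--Cantelli lemma.
\end{itemize}
Fix such a play and a state $t\in I$. Along a subsequence of the visits to $t$,
the moves of $\sigma$ converge. Since $Z$ is closed, the limit is a move in $Z$
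with label $y^*$. By the last two items, its outcomes of positive probability
have label $y^*$ and lead to $I$. Thus $(t,y^*)$ is quiet for every $t\in I$.
Almost surely, the position of $h_j$ is therefore $\kappa$-final for all large
$j$. Hence (\ref{final-eqn}) holds for large $n$. \qed
\end{proof}
The moves of a certificate need not fit together into a tree. The next lemma
shows that small translates of anchored moves can be made to fit.

\begin{lemma}\label{sound-lem}
If a certificate exists, then there is a $\xi$-plan in $Z$ from $s$ whose root
label is within $\xi$ of $C$.
\end{lemma}
\begin{proof}
\emph{A cut-off.} Let $\chi_0$ be the even function equal to $1$ on $[0,2]$, to
$1-(\alpha{-}2)^2/2$ for $\alpha\in[2,3]$, to $(4{-}\alpha)^2/2$ for
$\alpha\in[3,4]$, and to $0$ beyond $4$. Put
$\chi(t,c,y)=\prod_j\chi_0((y_j-c_j)/\kappa)$. Its partial derivatives in $y$
are bounded by $1/\kappa$ and are $\kappa^{-2}$-Lipschitz for $\|\cdot\|_1$.
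Hence, for all $\Delta\in\Rset^d$,
\[
\chi(o+\Delta)\leq\chi(o)+\nabla\chi(o)\cdot\Delta+\lambda\|\Delta\|_2^2 .
\]
A change of anchor alters $\chi$ by at most $1$. So for every anchored move $e$
and every $u\in\Rset^d$,
\begin{equation}\label{cut-eqn}
(e{+}u)(\chi)\leq\chi(o_e+u)+\lambda q(e).
\end{equation}

\emph{A control problem.} Let $g$ be the indicator function of the
$2\kappa$-final positions. Define $U_0=\min\{\chi,g\}$ and
\[
U_{j+1}(o)=\min\Big\{\chi(o),\ \max\big\{g(o),\
\sup\nolimits_{e,u\,:\,o_e+u=o}\,(e{+}u)(U_j)\big\}\Big\},
\]
where $e$ ranges over all anchored moves and $\sup\emptyset=0$. These functions
are semi-algebraic and non-decreasing in $j$. Their limit $U$ is Borel, with
$0\leq U\leq\chi$, and satisfies
\[
U(o_e+u)\geq\min\{\chi(o_e+u),\,(e{+}u)(U)\}.
\]
If $\|u\|\leq\kappa$, then $\chi(o_e+u)=1$. For other $u$, we use
(\ref{cut-eqn}) and $U\leq\chi$. This gives
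\begin{equation}\label{super-eqn}
U(o_e+u)\geq(e{+}u)(U)-\lambda q(e)\cdot\mathbf1[\|u\|>\kappa].
\end{equation}

\emph{Smoothing.} Let $\rho$ be the probability density on $[-1,1]^d$
proportional to $\prod_j(1-u_j^2)^{K/2}$. Each coordinate has mean $0$ and
variance $1/(K{+}3)$. By Chebyshev's inequality, the mass $\tau$ of
$\{\|u\|>\kappa\}$ satisfies
\[
\tau\leq d/(K\kappa^2)=\kappa/(\lambda Q)\leq\kappa .
\]
Let $f(o)=\int U(o+u)\rho(u)\,du\geq0$. For a proper position,
\[
f(t,c,y)=\int_{\|y'-c\|\leq4\kappa}U(t,c,y')\,\rho(y'-y)\,dy' .
\]
Throughout this domain $\|y'-y\|\leq5\kappa\leq1$, so $\rho(y'-y)$ is given by
its polynomial formula. Thus $f$ agrees on all proper positions with a member
of $\mathcal F$, and (\ref{flow-eqn}) applies to $f$ exactly.

Integrating (\ref{super-eqn}) gives $f(o_e)\geq e(f)-\tau\lambda q(e)$. If $o$
is proper and $\kappa$-final, then $U(o+u)=1$ for $\|u\|\leq\kappa$, so
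$f(o)\geq1-\tau$. By (\ref{flow-eqn})--(\ref{final-eqn}),
\[
f(\bar o)\geq(1-\kappa)(1-\tau)-\tau\lambda Q\geq1-3\kappa .
\]
Hence $U_n(\bar o+\bar u)>1-4\kappa>0$ for some $\bar u$ and some $n\geq1$.
Since $\chi(\bar o+\bar u)>0$ and $\bar o$ is proper, $\|\bar u\|\leq5\kappa$.

\emph{The plan.} We build the trunk from a root with position $\bar o+\bar u$
and index $n$. Consider a node with position $o$ and index $j$.
\begin{itemize}
\item If $U_j(o)=0$, it is a leaf.
\item If $U_j(o)>0$ and $g(o)=1$, it is settled.
\item Otherwise $j\geq1$, and there are $e$ and $u$ with $o_e+u=o$ and
$(e{+}u)(U_{j-1})\geq U_j(o)-\kappa/n$. The node uses the translate of $e$ by
$u$. Its children have positions $o^b_e+u$ and index $j{-}1$.
\end{itemize}
In the last case $\chi(o)>0$, so $\|u\|\leq5\kappa$. All labels are therefore
within $5\kappa\leq\xi$ of $Z$, and the root label is within $\xi$ of $C$. By
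induction on $j$, a node of index $j$ and position $o$ leads to a settled node
with probability at least $U_j(o)-j\kappa/n$. So a leaf is reached from the
root with probability at most $5\kappa\leq\xi$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{test-prop}]
For a fixed $\bar o$, conditions (\ref{flow-eqn})--(\ref{final-eqn}) involve
only $\dim\mathcal F+2$ linear forms in the weights. By Carath\'eodory's
theorem for cones, if a certificate exists, then one exists with at most that
many nonzero weights. Here
$\dim\mathcal F=|S|\,|\Gamma|\,(K{+}1)^d$. The existence of a certificate is
thus a first-order sentence over the reals, which we decide.

If the sentence is false, the procedure fails. By Lemma~\ref{complete-lem},
this does not happen when a profile as in the statement exists. If it is true,
we try trunk depths $0,1,2,\dots$ in turn. For each depth, the existence of a
suitable plan is again a first-order sentence. By Lemma~\ref{sound-lem} one of
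these sentences is true, and we return an algebraic solution. \qed
\end{proof}

\subsection{Chaining Plans}

\begin{proof}[of Lemma~\ref{blame-lem}]
If the path to a leaf contains an action of prescribed probability $0$, blame
a player who chose such an action. Almost surely this is the deviator.

For the other leaves, reveal each step in $m{+}1$ parts: the actions of players
$1,\dots,m$, and then the next state, which we attribute to a player $0$. At
any point of this process, let $\pi$ be the probability of reaching a leaf if
the plan is followed from there on. For $0\leq j\leq m$, let $L_j$ be the
product of the ratios $\pi_{\text{after}}/\pi_{\text{before}}$ over the parts
revealed so far that belong to $j$. A ratio with denominator $0$ counts as $1$.
Blame a player $j\in M$ for whom $L_j$ is largest at the leaf. This is
computable, since $\pi$ vanishes at settled nodes and is obtained by backward
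induction on the trunk.

A leaf of this second kind has positive probability under the plan, so $\pi>0$
along its path and
\[
\textstyle\prod_{l=0}^mL_l=1/\pi_{\text{root}}\geq1/\xi .
\]
If it blames $j\neq i$, then $L_j\geq L_i$, and so
$L_j\cdot\prod_{l\neq i}L_l\geq1/\xi$. Hence one of the $m$ processes $L_j$
(for $j\in M\setminus\{i\}$) and $\prod_{l\neq i}L_l$ has reached $\xi^{-1/2}$.
When only $i$ deviates, every part not belonging to $i$ has its prescribed
conditional distribution. Each of these processes is then a non-negative
martingale starting at $1$, and reaches $\xi^{-1/2}$ with probability at most
$\sqrt\xi$. \qed
\end{proof}
A profile \emph{chains} plans if it starts a plan in the initial state and, at
each leaf, starts a new plan from the current state. The new root label minus
the leaf label is called a \emph{jump}. Let $J_i(h)$ be the supremum, over
deviations of player $i$, of the expected sum of the positive parts of the
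$w_i$-coordinates of all jumps after $h$.

\begin{lemma}\label{chain-lem}
Let $\gamma\leq\frac12$. Suppose that $\sigma$ chains plans of the form
$\Pi^k(t,C)$ with $2^{-k}\leq\gamma$, and that all jumps have norm at most
$4\gamma$. Then, for all $h$ and $i$,
\[
w_i^\sigma(h)-v_i^\sigma(h)\leq\eta+14\gamma+J_i(h).
\]
If play from $s$ begins with $\Pi^k(s,C)$, then $\|v^\sigma(s)-v\|\leq11\gamma$
for all $(v,w)\in C$. In a stopping game, $J_i(h)$ need only count jumps up to
the step that enters the reward-free set.
\end{lemma}
\begin{proof}
Let $(v^j,w^j)$ be the current label $j$ steps after $h$, taken after any jump
at that time. Let $R_j$ be the reward of $i$ in these $j$ steps. Each label is
within $\gamma$ of a cube that has side at most $\gamma$ and meets $H$. Hence
$w^0_i\leq v^0_i+\eta+4\gamma$ and $w^j_i\geq-\gamma$.

Under any deviation of $i$, inequality (\ref{w-eqn}) gives
$\Eset(R_j+w_i^j)\leq w_i^0+J_i(h)$. By monotone convergence,
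\[
w_i^\sigma(h)\leq w_i^0+\gamma+J_i(h).
\]
In a stopping game, the same argument applies to the process stopped on
entering the reward-free set.

Now let all players follow $\sigma$. Each newly started plan reaches a leaf
with probability at most $\frac12$, so the expected number of jumps after $h$
is at most $2$. By (\ref{v-eqn}), $|\Eset(R_j+v_i^j)-v_i^0|\leq8\gamma$. Almost
surely the play ends up on an infinite branch of a single plan, where
eventually $|v_i^j|\leq\gamma$. Since labels are bounded, letting $j\to\infty$
yields $|v_i^\sigma(h)-v_i^0|\leq9\gamma$.

Adding the three estimates proves the first claim. The second follows because
the root label of $\Pi^k(s,C)$ is within $2\gamma$ of every point of $C$. \qed
\end{proof}

\begin{proposition}\label{synth-prop}
Suppose that no $\cZ^k_s$ is empty, and let $\gamma=2^{-\ell^*}$ for an integer
$\ell^*\geq1$. There is $N$ such that the following holds for all $n\geq N$ and
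for arbitrary starting cubes $C_s\in\cZ^{n+1}_s$. The profile $\sigma^n$ is an
$(\eta{+}30\gamma)$-SPE, and $\|v^{\sigma^n}(s)-v\|\leq11\gamma$ for all $s$
and all $(v,w)\in C_s$.
\end{proposition}
\begin{proof}
The sequence $(\Phi^k_{\ell^*})_k$ is bounded and non-decreasing. Choose
$N\geq\ell^*$ with
\[
\sup\nolimits_k\Phi^k_{\ell^*}-\Phi^N_{\ell^*}\leq\gamma
\qquad\text{and}\qquad
m\textstyle\sum_{k\geq N}2^{-k/2}\leq1 .
\]
Let $n\geq N$. Then $\ell^*$ satisfies (\ref{stable-eqn}) for all $k\geq n$.
Therefore $\ell_k\geq\ell^*$, and $\ell_k$ satisfies (\ref{stable-eqn}) too.

Consider the jump that ends stage $k$. The old and new labels are both within
$2^{-k}$ of the cube $B$, whose side is at most $\gamma$. So the jump has norm
at most $3\gamma$, and Lemma~\ref{chain-lem} applies. It remains to show that
$J_i(h)\leq16\gamma$.

Suppose that the leaf blames $i$. Its label has
$w_i\geq\low^k_i(t,B)-2^{-k}$, and the new root label has
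$w_i\leq\low^{k+2}_i(t,B)+2^{-k-2}+2^{-k-1}$. Every term of $\Phi^k_\ell$ is
non-decreasing in $k$, so the jump raises $w_i$ by at most
\[
\beta_k=\Phi^{k+2}_{\ell_k}-\Phi^k_{\ell_k}+2^{1-k}.
\]
This bound does not depend on the play. Whenever $\ell_{k'}=\ell$, telescoping
and (\ref{stable-eqn}) give
\[
\sum_{k=n}^{k'}\big(\Phi^{k+2}_\ell-\Phi^k_\ell\big)
\leq2\big(\Phi^{k'+2}_\ell-\Phi^n_\ell\big)\leq2^{1-\ell}.
\]
Grouping the stages by their level, we obtain
\[
\sum_{k\geq n}\beta_k\leq\sum_{\ell\geq\ell^*}2^{1-\ell}+\sum_{k\geq n}2^{1-k}
\leq8\gamma .
\]

Now fix a path $h$ and a deviation of $i$ after it. The jump ending the stage
in progress at $h$ contributes at most $4\gamma$. Each later stage $k$ is
played from its root, with all other players following the plan. By
Lemma~\ref{blame-lem}, it ends by blaming another player with probability at
most $m2^{-k/2}$. Hence
\[
J_i(h)\leq4\gamma+\sum_{k\geq n}\big(\beta_k+4\gamma\,m2^{-k/2}\big)
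\leq16\gamma ,
\]
as required. \qed
\end{proof}

\subsection{Convergence}

It remains to show that the iteration discards no equilibrium value.

\begin{lemma}\label{keep-lem}
For every $v\in\cE_\eta(s)$ there is $w$ such that $(v,w)\in Z^k_s$ for all $k$.
\end{lemma}
\begin{proof}
Let $X_t(\eta')=\{z^\sigma(t)\mid\sigma\text{ is an $\eta'$-SPE}\}$. These sets
grow with $\eta'$. A continuation of an $\eta'$-SPE is again subgame-perfect
with tolerance $\eta'$. So every $\eta'$-SPE $\sigma$ has
$z^\sigma(h)\in X_{\last(h)}(\eta')$ for all $h$.

Call a cube \emph{needed at $t$} if it meets $X_t(\eta')$ for all $\eta'>\eta$.
We show by induction on $k$ that $\cZ^k_t$ contains every cube of level $k$
needed at $t$. The case $k=0$ is clear. For the step, there are finitely many
states and cubes of level $k$. Hence, for some $\eta'>\eta$ and all $t$, every
cube of level $k$ that meets $X_t(\eta')$ is needed at $t$. By induction,
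$X_t(\eta')\subseteq Z^k_t$ for all $t$.

Let $C$, of level $k{+}1$, be needed at $t$. Its parent cube is needed at $t$,
and $C$ meets $H$ by compactness. Take an $\eta'$-SPE $\sigma$ with
$z^\sigma(t)\in C$. Then $z^\sigma(h)\in Z^k_{\last(h)}$ for all $h$, so
$\mathrm{Test}(Z^k,t,C,2^{-k})$ does not fail. Thus $C\in\cZ^{k+1}_t$.

Finally, let $v\in\cE_\eta(s)$. There are $\eta_j\downarrow\eta$ and
$\eta_j$-SPE $\sigma_j$ such that $z^{\sigma_j}(s)$ converges to some $(v,w)$.
For each $k$, one cube of level $k$ contains infinitely many terms of this
sequence. That cube is needed at $s$ and contains $(v,w)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main-thm}]
If $\eta'$-SPE exist for all $\eta'>\eta$, then every $\cE_\eta(s)$ is
non-empty, and by Lemma~\ref{keep-lem} so is every $\cZ^n_s$. The converse
follows from Proposition~\ref{synth-prop}.

Suppose that no set is empty. Lemma~\ref{keep-lem} gives one inclusion in
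part~1. For the other, let $(v,w)\in\bigcap_nZ^n_s$, and apply
Proposition~\ref{synth-prop} with starting cubes $C_s$ that contain this point.
Letting $\gamma\to0$ shows that $v\in\cE_\eta(s)$. The compact sets $Z^n_s$
decrease, so $\V(s,n)$ decreases to the maximal welfare on their intersection.
This is $W_\eta(s)$.

For part~2, choose $\gamma=2^{-\ell^*}\leq\frac12$ with
$30\gamma\leq\varepsilon$ and $11m\gamma\leq\varepsilon/2$. By
Proposition~\ref{synth-prop}, for all large $n$ the profile $\sigma^n$ is an
$(\eta{+}\varepsilon)$-SPE whose welfare from each $s$ is within
$\varepsilon/2$ of $\V(s,n{+}1)$. By part~1, this value is eventually within
$\varepsilon/2$ of $W_\eta(s)$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{comp-cor}]
We have $v^\sigma(s)\in\cE_\eta(s)$ for each $s$. By Lemma~\ref{keep-lem}, we
can choose starting cubes containing points of the form $(v^\sigma(s),w)$, and
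apply Proposition~\ref{synth-prop}. For fixed $n$ and fixed starting cubes, the
profile is computable. For the second claim, Theorem~\ref{main-thm} shows that
the threshold is unattainable exactly when, for some $n$, a set is empty or
$\V(s,n)$ is below the threshold. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{stop-cor}]
A stopping game has a $0$-SPE, so no set is empty. Let $T$ bound the expected
time to reach the reward-free set. Choose a positive rational
$\gamma\leq\frac12$ with $(14+4T+11m)\gamma\leq\varepsilon$. Stop at the first
$n$ such that $2^{-n}\leq\gamma$ and, for all $t$, every point of $Z^n_t$ is
within $\gamma$ of $Z^{n+1}_t$. This test is decidable. It eventually succeeds,
because decreasing non-empty compact sets converge in the Hausdorff metric.

Chain only the finitely many plans $\Pi^n(t,C)$, starting from a cube that
attains $\V(s,n{+}1)$. At a leaf with state $t$, continue with a cube of
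$\cZ^{n+1}_t$ within $2\gamma$ of its label. This profile has finite memory,
and its jumps have norm at most $4\gamma$. There is at most one jump per step,
so Lemma~\ref{chain-lem} applies with $J_i(h)\leq4\gamma T$. The profile is
therefore an $(\eta{+}\varepsilon)$-SPE, with welfare at least
$\V(s,n{+}1)-11m\gamma\geq W_\eta(s)-\varepsilon$. \qed
\end{proof}

\end{document}
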